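# THE ASYMPTOTIC RISK OF z-INTERPOLATION IN BIO-ASSAY AT A SMOOTH RESPONSE CURVE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In a bio-assay $N$ subjects receive doses $t_1,\dots,t_N$, not necessarily distinct, and give independent responses $Y_i\in\{0,1\}$ with $P(Y_i=1)=F_0(t_i)$. Kraft and van Eeden [12] estimate $F_0$ by the a posteriori mean $\hat F_N$ of $F=U\circ H$. Here $H$ is the experimenter's guess at the curve, and $U$ is the random distribution function on $[0,1]$ obtained by $z$-interpolation. The risk is $R_N=E\int(\hat F_N-F_0)^2\,dW$.

We ask how this estimate compares with the maximum likelihood estimate [2] when the doses are many and $F_0$ is smooth. One might expect it to do badly: the paths of $U$ are singular [6], and the construction is tied to a dyadic grid and to a guess that may be wrong. We determine its risk to first order under the following assumptions.

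**Assumption 1.** *$z$ has a positive density $\rho$ on $(0,1)$, and $\log\rho(z)$ is a Lipschitz function of $\operatorname{logit}z$.* Every beta law qualifies, including the uniform law used in [12].

**Assumption 2.** *The doses lie in a compact interval $K$, on which $F_0$ and $H$ take values in $(0,1)$ and have continuous positive derivatives. $W$ has a density and is carried by a compact interval $K'$ interior to $K$.*

**Assumption 3.** *The empirical distribution function $G_N$ of the doses satisfies $\sup|G_N-G|=o(N^{-1/3})$, where $G$ has a continuous positive density $g$ on $K$.*

Put $\sigma^2=F_0(1-F_0)$ and $\tau=gF_0'^2/(\sigma^2H'^3)$. We prove that

$$N^{2/3}R_N=\int(\sigma^2F_0'/g)^{2/3}\,\Psi(N\tau)\,dW+o(1),\tag{1}$$

where $\Psi$ is positive and continuous, depends only on $\rho$, and satisfies $\Psi(8\lambda)=\Psi(\lambda)$. Thus the guess $H$ affects only the phase of a periodic function. The formula also holds for doses drawn independently from $G$.

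For such doses the maximum likelihood estimate has, in place of $\Psi$, a constant of at least $0.664$. We show that for uniform $z$ the mean of $\Psi$ over a period is less than $0.609$. So, on logarithmic average over $N$, the Bayes estimate has at least 8 per cent less risk, whatever the curve and the guess allowed above. An average of finitely many such estimates has this advantage for all large $N$.

Sections 2 and 3 give the pointwise rate, and Sections 4 and 5 the local limit of the a posteriori distribution. Formula (1) is proved in Section 6 and the comparison in Section 7.

**2. The a priori distribution.** Replacing $x$ by $H(x)$ preserves the assumptions and both sides of (1). In the proofs we therefore take $H(x)=x$ and $K\subset(0,1)$. We write $\Pi$ and $\Pi_N$ for the a priori and a posteriori distributions, and $\mu\phi$ for $\int\phi\,d\mu$. The letters $c,C$ denote positive constants which may change. The Kullback–Leibler divergence between Bernoulli laws is $D(p,q)$.

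For a dyadic interval $I$ with halves $I',I''$, let $w_I$ be the increment of $F$ over $I$, and $z_I=w_{I'}/w_I$. Under $\Pi$ the $z_I$ are independent with density $\rho$. The paths are strictly increasing. They are continuous because $E\sum_{|I|=2^{-l}}w_I^2\to0$. We use three further facts.

(i) If $r$ is a power of $\frac12$, the ordinates at the multiples of $r$ have joint density
$$\pi_r=\prod_{|I|>r}\rho(z_I)/w_I.$$
Given these ordinates, the pieces between them are independent affine copies of $U$. We call such pieces $z$-interpolations.

(ii) By Assumption 1, $\log(\rho(z_I)/w_I)$ is a Lipschitz function of $(\log w_{I'},\log w_{I''})$. Hence a change of ordinates alters $\log\pi_r$ by at most $C\sum_{|I|\ge r}|\Delta\log w_I|$.

(iii) Fix $d$ and $\epsilon>0$. The probability that $|U-\phi|\le\epsilon$ at all multiples of $2^{-d}$ in $(0,1)$ is bounded below, uniformly over non-decreasing $\phi:[0,1]\to[0,1]$. This follows from the positivity of the density in (i) and compactness.

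**3. The rate at a point.**

**Theorem 1.** *Under Assumptions 1–3, for all large $N$, all $x\in K'$ and all $t>0$,*
$$E\,\Pi_N\big(|F(x)-F_0(x)|>tN^{-1/3}\big)\le Ce^{-ct^3},\tag{2}$$
$$c\le N^{2/3}E(\hat F_N(x)-F_0(x))^2\le C.\tag{3}$$

*Proof.* Choose $\delta$ with $\delta\le F_0\le1-\delta$ and $\delta\le F_0'\le1/\delta$ on $K$, and put $\eta=\delta/8$. The constants below, and the size required of $N$, depend on $F_0$ only through $\delta$. By Assumption 3, a subinterval of $K$ whose length $l$ is at least a fixed multiple of $N^{-1/3}$ contains between $cNl$ and $CNl$ doses when $N$ is large.

Fix a power $r_0$ of $\frac12$ with $3r_0<\operatorname{dist}(K',K^c)$. For $r\le r_0$ a power of $\frac12$, let $J_r$ be the union of the dyadic interval of length $r$ containing $x$ and its two neighbours. Let $A_r$ be the event that $|F-F_0|\le\eta r$ on $J_r$.

(a) *The first scale.* If $A_{r_0}$ fails, monotonicity makes $F-F_0$ exceed $\eta r_0/2$ in absolute value, with constant sign, on one of finitely many fixed intervals. Counting the responses in these intervals gives a test $\varphi$ of $F_0$ against $A_{r_0}^c$ whose errors are at most $Ce^{-cN}$.

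On $\{\sup_K|F-F_0|\le\epsilon\}$ the likelihood ratio is at least $e^{-C\epsilon N}$. By (iii), the a priori probability of this set is bounded below. Hence
$$E\Pi_N(A_{r_0}^c)\le E\varphi+C_\epsilon e^{C\epsilon N}\sup_{F\notin A_{r_0}}E_F(1-\varphi).$$
For small $\epsilon$ this is at most $Ce^{-cN}$.

(b) *From one scale to the next.* We show that, for $N^{-1/3}\le r\le r_0$,
$$E\,\Pi_N\Big(A_{r/2}^c\cap\bigcap_{r\le r'\le r_0}A_{r'}\Big)\le Ce^{-cNr^3}.\tag{4}$$
Write $J_r=[a,b]$. Condition on $F$ outside $(a,b)$, where we may suppose that it obeys the inequalities defining the $A_{r'}$. Condition also on the event that $v_j=F(a+jr)$ is within $\eta r$ of $F_0(a+jr)$ for $j=1,2$.

Consider a dyadic interval $I$ of length $r'\ge r$ with an endpoint at $a+r$ or $a+2r$. There are at most four of each length. If $r'\le r_0$, then $I\subset J_{r'}$, so $w_I\ge\delta r'/2$. If $r'>r_0$, then $w_I\ge\delta r_0/2$. In both cases $w_I\ge cr'$.

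By (ii), $\log\pi_r$ therefore varies by at most $C\sum r/r'\le C$ as $(v_1,v_2)$ varies. So the conditional a priori law is within a constant factor of the law $P$ which makes $v_1,v_2$ independent and uniform, with $z$-interpolation in the three cells.

Let $F^*$ be $F_0$ truncated to $[F(a),F(b)]$. It equals $F_0$ on $[a+r/4,b-r/4]$. On $J_r$, the values of $F$, $F^*$ and $F_0$ lie in a subinterval of $[\delta/2,1-\delta/2]$ of length at most $Cr$. The doses in $J_r$ give the log likelihood ratio of $F$ to $F^*$ as
$$\sum(Y_i-F_0(t_i))(\operatorname{logit}F-\operatorname{logit}F^*)(t_i)-\Delta(F),$$
$$\Delta(F)=\sum\big[D(F_0(t_i),F(t_i))-D(F_0(t_i),F^*(t_i))\big].$$
Summation by parts bounds the first sum in absolute value by $CrT$, where $T$ is the largest absolute partial sum of the $Y_i-F_0(t_i)$ in order of dose. By Hoeffding's maximal inequality, $T\le\epsilon Nr^2$ except with probability $2\exp(-c\epsilon^2Nr^3)$.

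Every term of $\Delta$ is non-negative, because $D(p,q)$ increases as $q$ moves away from $p$. Suppose $A_{r/2}$ fails. Since $J_{r/2}\subset[a+r/2,b-r/2]$, we then have $|F-F_0|>\eta r/4$ on an interval of length $\delta\eta r/4$ on which $F^*=F_0$. Hence $\Delta(F)\ge c_1Nr^3$.

For the denominator take $2^{-d}\le\epsilon$. Consider the set on which $|F-F^*|\le\epsilon r$ at all multiples of $2^{-d}r$ in $(a,b)$. Its $P$-probability is at least $c_\epsilon$: require each $v_j$ to be within $\epsilon r/2$ of $F^*(a+jr)$, and apply (iii) in each cell. On this set monotonicity gives $\sum|F-F^*|(t_i)\le C\epsilon Nr^2$. Since $|\partial D/\partial q|\le Cr$, it follows that $\Delta(F)\le C\epsilon Nr^3$.

Thus, when $T\le\epsilon Nr^2$, the conditional a posteriori probability of $A_{r/2}^c$ is at most $C_\epsilon\exp(-(c_1-C\epsilon)Nr^3)$. A small $\epsilon$ gives (4).

Adding (a) and the bounds (4) gives $E\Pi_N(A_r^c)\le Ce^{-cNr^3}$. This proves (2), and with it the upper bound in (3).

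(c) *The lower bound.* Obtain $F_1$ by adding to $F_0$ a smooth bump of height $\delta tN^{-1/3}/4$ at $x$. Let the bump vanish beyond distance $tN^{-1/3}$ from $x$ and have slope at most $\delta/2$ in absolute value. The upper bound in (3) applies to $F_1$ with $\delta/2$ in place of $\delta$. So for a large fixed $t$ the event
$$\hat F_N(x)-F_0(x)>\delta tN^{-1/3}/8$$
has probability at least $\frac12$ under $F_1$. The likelihood ratio of $F_1$ to $F_0$ has second moment at most $e^{Ct^3}$ under $F_0$. By the Cauchy–Schwarz inequality, the same event has probability bounded below under $F_0$. ∎

**4. The limiting problem.** Fix $\lambda>0$ and a 2-adic integer $\omega$, that is, a consistent sequence of residues modulo $2^m$, $m\ge1$. It will record the position of the dyadic grid. Let $B$ be a two-sided Brownian motion. For non-decreasing $f$ put $u(s)=f(s)-s$ and
$$\ell_J(f)=\sqrt\lambda\int_Ju\,dB-\frac\lambda2\int_Ju^2\,ds,$$
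the first integral being defined by parts. This is the log likelihood ratio for observing $f$ on $J$ in white noise when the true curve is the identity.

Let $\Lambda_m$ be the set of integers $p$ with $p+\omega\equiv0\pmod{2^m}$, and let $o_m$ be its largest non-positive point. Put $J_{m,n}=[o_m-n2^m,\,o_m+n2^m]$.

For $m\ge4$ define a law $\gamma_{m,n}(\cdot\mid x)$ for $f$ on $J_{m,n}$, given the pair $x$ of end values, as follows.

1. Move each end value, if necessary, to the nearest value with $|u|\le2^{m/2}$.
2. At the other points of $\Lambda_m\cap J_{m,n}$ make $u$ independent and uniform on $[-2^{m/2},2^{m/2}]$.
3. Fill in by $z$-interpolation.
4. Weight by $\exp\ell_{J_{m,n}}(f)$ and normalize.

For a law $\mu$ on $C(\mathbb R)$, let $\mu\gamma_{m,n}$ be the mixture of these laws when the end values are drawn from $\mu$. Let $\|\mu-\nu\|_J$ be the supremum of $|\mu(A)-\nu(A)|$ over events depending on $f$ in $J$.

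Call a sequence of random laws $\mu_N$, defined on the same probability space as $B$, *regular* if
$$\sup_s\limsup_NE\,\mu_N|u(s)|<\infty,\tag{5}$$
$$\lim_{m\to\infty}\limsup_NE\|\mu_N-\mu_N\gamma_{m,n}\|_{J_{m,n}}=0\quad\text{for every }n.\tag{6}$$
A single random law is called regular if the constant sequence is.

**Lemma.** *If $\mu_N$ and $\nu_N$ are regular, then $E\|\mu_N-\nu_N\|_J\to0$ for every bounded interval $J$.*

*Proof.* Fix $M=2^k$ and $n\ge3$. Take $m>k$ so large that $M/4\le2^{m/2}$ and $J\subset J_{m,2}$. Put $\bar\mu=\mu_N\gamma_{m,n}$ and $\bar\nu=\nu_N\gamma_{m,n}$. Write $J_{m,i}=[p_i,q_i]$ and $X_i=(f(p_i),f(q_i))$.

Under both $\bar\mu$ and $\bar\nu$, the conditional law of $f$ on $J_{m,i}$ given $X_i$ is $\gamma_{m,i}(\cdot\mid X_i)$. Let $d_i$ be the total variation distance between the two laws of $X_i$. Then $d_{i-1}\le d_i$ and $\|\bar\mu-\bar\nu\|_J\le d_2$.

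For $3\le i\le n$ define the events
$$A_i=\{|u(p_i)|,\,|u(q_i)|\le M/4\},$$
$$A_i'=\{|u(p_i+2^j)|,\,|u(q_i-2^j)|\le2^j/4\ \text{ for }k\le j\le m\}.$$
Let $x\in A_i$. Restrict $\gamma_{m,i}(\cdot\mid x)$ to $A_i'$, and consider the law of $f$ on $[p_i+M,q_i-M]$. Apart from normalization it depends on $x$ through one factor at each end. With $I_j=[p_i,p_i+2^j]$, the left factor is
$$\prod_{k<j\le m}\frac{\rho(z_{I_j})}{w_{I_j}}\ \cdot\ \mathsf E\exp\ell_{I_k}(f),$$
where $\mathsf E$ averages over the $z$-interpolation on $I_k$. The right factor is similar.

Replace $x$ by $(p_i,q_i)$. Each $w_{I_j}$ is at least $2^{j-1}$ and changes by at most $M/4$. By (ii), the logarithm of the product changes by at most $C$, uniformly in $m$. Moreover $|\ell_{I_k}|\le C_M(1+b_i)$, where $b_i$ is the sum of the oscillations of $B$ on the two end intervals of length $M$.

Put $\theta_i=\exp(-C_M'(1+b_i))$, with $C_M'$ large enough. Let $Q_i$ be the law of $X_{i-1}$ given $X_i=(p_i,q_i)$ and $A_i'$. We have shown that the law of $X_{i-1}$ given $X_i=x$ dominates
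$$\theta_i\,1_{A_i}(x)\,\gamma_{m,i}(A_i'\mid x)\,Q_i.$$

Put $e_i=(\bar\mu+\bar\nu)((A_i\cap A_i')^c)$. The positive and negative parts of the difference between the two laws of $X_i$ each have mass $d_i$, and each is dominated by one of those laws. Their images under the transition to $X_{i-1}$ therefore both dominate $\theta_i(d_i-e_i)_+Q_i$. Hence
$$d_{i-1}\le d_i-\theta_i(d_i-e_i)_+,\qquad\text{and so}\qquad\sum_{i=3}^n\theta_i(d_2-e_i)_+\le1.$$
For any $\theta>0$ we have $d_2\le e_i+1\{\theta_i<\theta\}+\theta^{-1}\theta_i(d_2-e_i)_+$. Averaging over $i$,
$$Ed_2\le\max_iEe_i+P(\theta_3<\theta)+\frac1{(n-2)\theta}.$$
The law of $\theta_i$ does not depend on $i$, $m$ or $n$. By (5), (6) and Markov's inequality, $\limsup_m\limsup_NEe_i\le C/M$. Let $N\to\infty$, $m\to\infty$, $n\to\infty$, $\theta\to0$ and $M\to\infty$, in that order, and use (6) to replace $\bar\mu,\bar\nu$ by $\mu_N,\nu_N$. ∎

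Applied to pairs of subsequences, the Lemma shows that a regular sequence is Cauchy for each distance $E\|\cdot\|_J$. It therefore has a limit $\Gamma$. This limit is regular: (5) passes to it by truncation, and (6) because mixing does not increase total variation.

By Jensen's inequality $E(\Gamma\mid B)$ is regular too, so by the Lemma it equals $\Gamma$. Thus, provided a regular sequence exists, there is exactly one regular random law, and it is a function of $B$ determined by $\rho$, $\lambda$ and $\omega$. We denote it by $\Gamma_{\lambda,\omega}$. Existence follows from the next section.

**5. The limit of the a posteriori distribution.** Let $N\to\infty$ along any sequence. Let $x_N\to x$, an interior point of $K$, and let $h=h_N$ be a power of $\frac12$. Put $k_N=\lfloor x_N/h\rfloor$ and $s_N=x_N/h-k_N$. Suppose that
$$Nh^3\tau(x)\to\lambda\in(0,\infty),\qquad k_N\to\omega,\qquad s_N\to s.\tag{7}$$
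The middle condition means that, for each $m$, eventually $k_N\equiv\omega\pmod{2^m}$. The 2-adic integers are compact, so (7) holds along subsequences whenever $h\asymp N^{-1/3}$.

Every triple $(\lambda,\omega,s)$ with $0\le s\le1$ occurs. Indeed, for $h=2^{-L}$ we may prescribe $s_N$ and the last $\lfloor L/2\rfloor$ binary digits of $k_N$ while keeping $x_N\to x$, and then choose $N$.

Let $\mu_N$ be the a posteriori law of
$$f(y)=\frac{F(h(k_N+y))-F_0(hk_N)}{hF_0'(x)}.$$

**Theorem 2.** *Under Assumptions 1–3 and (7), the data can be realized on one probability space with $B$ so that $E\|\mu_N-\Gamma_{\lambda,\omega}\|_J\to0$ for every bounded $J$, and*
$$\frac{\hat F_N(x_N)-F_0(x_N)}{hF_0'(x)}\to\Gamma_{\lambda,\omega}\,u(s)\quad\text{in mean square.}$$

*Proof.* Let $f_0$ be the same transform of $F_0$. It tends to the identity in $C^1$ on bounded intervals. By Theorem 1,
$$E\mu_N(|f(y)-f_0(y)|>t)\le Ce^{-ct^3}\tag{8}$$
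whenever $h(k_N+y)$ is in a fixed neighbourhood of $x$. This gives (5).

In this paragraph $g$, $\sigma^2$ and $F_0'$ are evaluated at $x$. Let $B_N$ vanish at $0$ and jump by $(Nhg\sigma^2)^{-1/2}(Y_i-F_0(t_i))$ at $t_i/h-k_N$. Assumption 3 and the invariance principle give $B_N\Rightarrow B$. By Skorokhod's representation we may take the convergence to be locally uniform, almost surely. On a fixed interval $J$, for non-decreasing $f$ bounded by a fixed constant,
$$\operatorname{logit}F-\operatorname{logit}F_0=hF_0'\sigma^{-2}(u+e),\qquad D(F_0,F)=\tfrac12(hF_0')^2\sigma^{-2}(u^2+o(1)).$$
Here $e\to0$ in supremum norm and in variation, uniformly in $f$. Sum over the doses in $J$ and integrate by parts. The log likelihood ratio of $F$ to $F_0$ is then $\ell_J(f)+o(1)$, uniformly in such $f$, almost surely.

To prove (6), fix $n$ and a large $m$, and let $N$ be so large that $k_N\equiv\omega\pmod{2^m}$. Then $\Lambda_m$ corresponds to the multiples of $2^mh$. Let $A$ be the event that

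- $|u|\le2^{m/2}$ on $\Lambda_m\cap J_{m,n}$; and
- $\pm(f(p\pm2^j)-p)\ge c_12^j$ whenever $p\in\Lambda_m$ is interior to $J_{m,n}$, $j\ge m$, and $p\pm2^j$ corresponds to a point of $[0,1]$.

Choose a power $r_0$ of $\frac12$ with $[x-2r_0,x+2r_0]$ interior to $K$, and put $c_1=\delta^2r_0/2$. For $2^jh\le r_0$ we have $|f_0(p\pm2^j)-f_0(p)|\ge\delta^22^j$. By (8), the second condition then holds for these $j$, even with $\delta^2/2$ in place of $c_1$, outside a set of expected probability $Cn2^{-m}$. It follows for the larger $j$ by monotonicity, since $2^jh\le1$. Hence
$$\limsup_NE\mu_N(A^c)\le Cn2^{-m/2}.$$

For $p\pm2^j$ inside $J_{m,n}$, the second condition follows from the first. So, given $f$ outside the interior of $J_{m,n}$, the event $A$ only confines the interior lattice values to the intervals used in defining $\gamma_{m,n}$.

On $A$, a dyadic interval of rescaled length $2^j\ge2^m$ ending at an interior lattice point has rescaled increment at least $c_12^j/2$. By (ii), as the interior lattice values vary, $\log\pi_{2^mh}$ varies by at most
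$$Cn\sum_{j\ge m}2^{m/2-j}\le Cn2^{-m/2}.$$
The conditional a posteriori law, given $A$ and the outside, thus has a density with respect to $\gamma_{m,n}$ between $\exp(\pm(Cn2^{-m/2}+o(1)))$. This proves (6), and the first assertion follows from Section 4.

The quantity in the second assertion equals $\mu_N(f(s_N)-f_0(s_N))$. If the integrand is truncated at a fixed level, it converges in mean square, by the first assertion and continuity of the paths. By (8), the truncation error is uniformly small in mean square, for $\mu_N$ and hence for the limit. ∎

**6. The risk.** Define
$$v(\lambda,\omega,s)=\lambda^{2/3}E\big(\Gamma_{\lambda,\omega}u(s)\big)^2,\qquad\Psi(\lambda)=\iint v(\lambda,\omega,s)\,d\omega\,ds,$$
where $d\omega$ is Haar probability measure on the 2-adic integers and $0\le s\le1$.

**Theorem 3.** *Under Assumption 1, $\Psi$ is positive and continuous, depends only on $\rho$, and satisfies $\Psi(8\lambda)=\Psi(\lambda)$. Under Assumptions 1–3, formula (1) holds. It also holds if the doses are drawn independently from $G$.*

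*Proof.* By Theorem 2, under (7),
$$N^{2/3}E(\hat F_N(x_N)-F_0(x_N))^2\to(\sigma^2F_0'/g)^{2/3}(x)\,v(\lambda,\omega,s).\tag{9}$$
Every triple occurs in (7), so (3) shows that $v$ lies between two positive constants.

The function $v$ is also continuous. Given a convergent sequence of triples, take for each a term far out in a sequence realizing it. The resulting diagonal sequence realizes the limiting triple, and (9) applies to it.

Suppose now that $Nh^3\to\alpha\in(0,\infty)$. By (9) and compactness, uniformly in $x\in K'$,
$$N^{2/3}E(\hat F_N(x)-F_0(x))^2=(\sigma^2F_0'/g)^{2/3}(x)\,v\big(\alpha\tau(x),\lfloor x/h\rfloor,\{x/h\}\big)+o(1),$$
where braces denote the fractional part. Since $W$ has a density, the law of $(x,\lfloor x/h\rfloor,\{x/h\})$ under $W$ tends to $dW\,d\omega\,ds$. Therefore
$$N^{2/3}R_N\to\int(\sigma^2F_0'/g)^{2/3}\Psi(\alpha\tau)\,dW.$$
Using $2h$ for $h$ gives the same limit with $8\alpha$ for $\alpha$. As $\alpha$ and $W$ are arbitrary, $\Psi(8\lambda)=\Psi(\lambda)$. Hence $\Psi(N\tau)=\Psi(Nh^3\tau)$, and (1) follows by passing to subsequences.

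These conclusions hold for every sequence of designs satisfying Assumption 3. They therefore hold uniformly over designs with $\sup|G_N-G|\le N^{-5/12}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, independent doses violate this bound with probability at most $C\exp(-2N^{1/6})$. Since $|\hat F_N-F_0|\le1$, formula (1) holds for such doses, as do the moment bounds implied by (2). ∎

Put
$$\bar\Psi=\int_0^1\Psi(8^y)\,dy,\qquad S=\int(\sigma^2F_0'/g)^{2/3}\,dW.$$
By (1) and periodicity,
$$\frac1{\log n}\sum_{N\le n}\frac{N^{2/3}R_N}{N}\to\bar\Psi S,\tag{10}$$
and this limit does not involve $H$.

The average over $N$ can be exchanged for an average over guesses. Let $\tilde F_N$ be the mean of the $k$ Bayes estimates whose guesses equal $2^{-j/k}H$ on $K$, for $0\le j<k$. These guesses multiply $\tau$ by $8^{j/k}$. By convexity of the loss and uniform convergence of Riemann sums,
$$\limsup N^{2/3}E\int(\tilde F_N-F_0)^2\,dW\le(\bar\Psi+\epsilon_k)S,\tag{11}$$
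where $\epsilon_k\to0$ depends only on $\rho$ and $k$.

**7. Special cases.**

**Theorem 4.** *If $z$ is uniform, then*
$$\bar\Psi\le\Big(\frac5{16\log4}\Big)^{1/3}<0.609.$$
*If $z$ is beta $(a,a)$ with $a\ge16$, then $\bar\Psi\le Ca^{-1/3}$, with $C$ an absolute constant.*

*Proof.* Since $\Psi$ depends only on $\rho$, we may choose a convenient assay. Take $F_0(x)=H(x)=x$ and $K=[\frac14,\frac12]$. Draw the doses independently from the density on $K$ proportional to $x(1-x)$. Then $\tau$ is constant and $g=\tau x(1-x)$.

Let $\mathcal D_N$ be the Kullback–Leibler divergence from the true law of the data to their a priori marginal law. We bound it from both sides, letting $h\to0$ through powers of $\frac12$ with $N\tau h^3\to\lambda$.

(a) *Lower bound.* After $n$ subjects, the predictive probability of a response at dose $x$ is $\hat F_n(x)$. The chain rule gives
$$\mathcal D_N=\sum_{n<N}E\int_KD(x,\hat F_n(x))\,g(x)\,dx.$$
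For $x\in K$ we have $D(x,q)\ge(q-x)^2/(2x(1-x))-C|q-x|^3$. Restrict the integral to $K'$, and apply (1) to the square and (2) to the cube. The $n$th term is then at least
$$\tfrac12\tau|K'|(n\tau)^{-2/3}(\Psi(n\tau)+o(1)).$$
Define $\kappa(\lambda)=\frac12\int_0^\lambda y^{-2/3}\Psi(y)\,dy$, so that $\kappa(8\lambda)=2\kappa(\lambda)$. Summing over $n$ and letting $K'$ increase to $K$,
$$\liminf h\mathcal D_N/|K|\ge\kappa(\lambda).\tag{12}$$

(b) *Upper bound.* For any law $Q$ of $F$, Jensen's inequality gives
$$\mathcal D_N\le\mathrm{KL}(Q,\Pi)+N\int_KE_QD(x,F(x))\,g(x)\,dx.\tag{13}$$
Fix $0<\theta\le1$. Under $Q$ let $F(jh)=jh+e_j$ for $jh\in K$, with the $e_j$ independent and uniform on $[-\theta h/2,\theta h/2]$. Given these ordinates, let $F$ follow $\Pi$.

The a priori density of these ordinates is that of $(F(\frac14),F(\frac12))$ multiplied by $\prod\rho(z_I)/w_I$. The product runs over the dyadic $I\subset K$ with $|I|>h$, and has one factor for each interior ordinate. Hence
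$$\mathrm{KL}(Q,\Pi)=\sum_IE_Q\Big[\log\frac{w_I}h-\log(\theta\rho(z_I))\Big]+O\Big(\log\frac1h\Big).$$
Now $E_Q\log w_I\le\log|I|$, and
$$\sum_I\log\frac{|I|}h\le\frac{|K|}h\sum_{j\ge1}2^{-j}j\log2=\frac{|K|}h\log4.$$

Under $Q$ we have $|F(x)-x|\le2h$ on $K$. The last term of (13) is therefore $(1+o(1))\frac12N\tau\int_KE_Q(F(x)-x)^2dx$. At $x=(j+y)h$, with $0\le y\le1$,
$$F(x)-x=(1-y)e_j+ye_{j+1}+(h+e_{j+1}-e_j)(U(y)-y).$$
Since $z$ is symmetric, $EU(y)=y$. Put $V=\int_0^1\operatorname{var}U(y)\,dy$. Conditioning on the first split, as in the variance recursion of [12], gives $V=V\,Ez^2+\frac13\operatorname{var}z$. The mean square of $F(x)-x$ over a cell is
$$h^2\big[\theta^2/18+(1+\theta^2/6)V\big].$$

For uniform $z$ take $\theta=1$. Then $V=1/24$, and the bracket is $5/48$. By (12) and (13),
$$\kappa(\lambda)\le\alpha+\beta\lambda\quad\text{for all }\lambda>0,\tag{14}$$
with $\alpha=\log4$ and $\beta=5/96$.

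For beta $(a,a)$ take $\theta=a^{-1/2}$. Under $Q$ we have $|z_I-\frac12|\le\theta$, so
$$\rho(z_I)\ge\rho(\tfrac12)(1-4/a)^{a-1}\ge c\sqrt a.$$
Also $V\le C/a$. Thus (14) holds with $\alpha=C$ and $\beta=C/a$.

(c) *The mean over a period.* We have $\Psi(\lambda)/\lambda=2\lambda^{-1/3}\kappa'(\lambda)$, and $\lambda^{-1/3}\kappa(\lambda)$ takes the same value at $\lambda_0$ and $8\lambda_0$. Integration by parts and (14) give
$$\bar\Psi\log8=\frac23\int_{\lambda_0}^{8\lambda_0}\lambda^{-4/3}\kappa(\lambda)\,d\lambda\le\alpha\lambda_0^{-1/3}+3\beta\lambda_0^{2/3}.$$
With $\lambda_0=\alpha/(6\beta)$ this becomes $\bar\Psi\le\alpha^{2/3}(6\beta)^{1/3}/\log4$, which proves both assertions. ∎

For the comparison we use a known limit theorem ([10], Part II, Theorem 5.1). With independent doses, the error of the maximum likelihood estimate at an interior point, multiplied by $N^{1/3}$, tends in law to $(4\sigma^2F_0'/g)^{1/3}Z$. Here $Z$ is the location of the maximum of $B(s)-s^2$, and $EZ^2=0.26355\ldots$ [11]. By Fatou's lemma, $N^{2/3}$ times the risk of that estimate has lower limit at least $4^{2/3}EZ^2\cdot S>0.664\,S$. Combining this with (10), (11) and Theorem 4 gives the following.

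**Corollary.** *Let $z$ be uniform, let Assumption 2 hold, and let the doses be drawn independently from a continuous positive density on $K$. Then the logarithmic average (10) is less than $0.92$ times the lower limit of the corresponding average for maximum likelihood. Moreover, there is an absolute constant $k$ such that, for all large $N$, the risk of $\tilde F_N$ is less than $0.92$ times that of maximum likelihood.*

**8. Remarks.**

1. Remark 2 of [12] raises the matter of sensitivity to the a priori distribution. Under our assumptions the answer has two parts. The guess $H$ disappears from (10), and no change of guess can alter the risk asymptotically by more than the factor $\max\Psi/\min\Psi$. The law of $z$ does not disappear, since $\bar\Psi$ is always positive but tends to $0$ along the beta $(a,a)$ laws.

2. Theorems 1–3 do not require $Ez=\frac12$. They therefore cover the cases noted in [12] in which even the a priori mean of $U$ is singular.

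3. We have not proved that $\Psi$ is non-constant, nor that $\max\Psi<0.664$ for uniform $z$. For a single Bayes estimate, the advantage over maximum likelihood is established only in the sense of (10).

4. The comparisons are made at a fixed smooth curve and are not minimax statements. With more derivatives and a suitable bandwidth, smoothed estimates converge faster than either estimate considered here [9].

**9. Related work.** Dubins and Freedman [6] studied a class of random distribution functions that includes $U$. Later Bayesian treatments of bio-assay mostly use Dirichlet distributions, beginning with Ramsey [13] and Antoniak [1]. For the Dirichlet process and independent doses, the general theory gives the rate $(N/\log N)^{-1/3}$ in an integrated distance [8]. For decreasing densities, Salomond [14] obtained that integrated rate and the pointwise rate $(N/\log N)^{-2/9}$.

The closest results known to us are those of Chakraborty and Ghosal [4], [5] on monotone regression. They obtain the rate $N^{-1/3}$ and a pointwise limit theory. Their method projects an unconstrained a posteriori distribution onto the monotone functions, using a number of steps chosen according to $N$. Theorems 1 and 2 concern the a posteriori distribution itself, for one fixed law on monotone functions. We know of no earlier counterpart of formula (1) or of the Corollary.

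Several of the tools are borrowed. Step (a) of Theorem 1 is the testing argument of Schwartz [15]. Condition (6) is an asymptotic form of the equations defining a Gibbs measure. The Lemma adapts Doeblin's minorization and the bounded-interaction argument for uniqueness in one dimension (see [7]). The use of the chain rule together with (13) to bound an average of risks goes back to Barron [3].
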